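# Adding Inclusion to Description Logics with the Power-Set: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giordano and Policriti extended $\mathcal{ALC}$ with a power-set constructor and with membership between concepts. Their semantics uses the weak set theory $\Omega$, which has neither extensionality nor foundation. They proved the finite model property and ExpTime-completeness by a translation into $\mathcal{ALCOI}$. We keep this semantics and allow membership, inclusion and their converses in existential and universal restrictions, though not in number restrictions or role axioms. The language then has unary union and can refer to the subsets of an anonymous set. Over $\mathcal{ALC}$ it still has the finite model property, and it translates polynomially into $\mathcal{ALC}$ itself. We determine the complexity of consistency for all combinations of the standard features between $\mathcal{ALC}$ and $\mathcal{SHOIQ}$. It is ExpTime-complete without nominals, N3ExpTime-complete when nominals, inverse roles and qualified number restrictions are all present, and NExpTime-complete otherwise. Over $\mathcal{SROIQ}$ it is decidable. Finally, we prove that satisfiability of arbitrary existential formulae in models of $\Omega$ is NExpTime-complete.

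## 1 Introduction

Description logics (DLs) interpret concepts as sets, and metamodelling asks that these sets also be objects of the domain. In the usual example, *Eagle* is both a class of animals and an instance of *RedListSpecies*. Giordano and Policriti [7] gave such statements a set-theoretic basis. The domains of their logic $\mathcal{ALC}^\Omega$ are transitive sets in models of a four-axiom theory $\Omega$. A concept may be a member of a concept, and $\mathtt{Pow}(C)$ collects the elements of the domain all of whose members are in $C$.

The main result of [7] is a polynomial translation of $\mathcal{ALC}^\Omega$ into $\mathcal{ALCOI}$, which yields the finite model property and ExpTime-completeness. The completeness proof depends on finite models. The authors therefore leave open the case of expressive base logics, and also that of unary union, for which they do not expect the finite model property. They further observe that their satisfiability problem is a special case of satisfiability for existential formulae of $\Omega$, a problem that had not been studied.

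The theory $\Omega$ has two relations, $\in$ and $\subseteq$. A concept of $\mathcal{ALC}^\Omega$ can only pass from a set to its members. Here we allow both relations in both directions. The statement that every taxon included in a protected one is protected becomes
$$\mathit{Taxon}\sqcap\exists{\subseteq}.\mathit{Protected}\sqsubseteq \mathit{Protected},$$
and it applies to named and unnamed taxa alike. For a base logic $\mathcal L$, we call the resulting logic $\mathcal L^\Omega_\subseteq$. The four set relations occur only in existential and universal restrictions.

Membership can be handled as an ordinary role, as in [7,12]. Inclusion is harder. For *any* two elements, either $x\subseteq y$ holds or some member of $x$ lies outside $y$. This condition has three variables and is unguarded. Its cost depends sharply on the base logic.

**Theorem 1.** *Let $\mathcal L$ extend $\mathcal{ALC}$ with any selection of transitive roles, role hierarchies, nominals, inverse roles and qualified number restrictions. Consistency and concept satisfiability in $\mathcal L^\Omega_\subseteq$ are:*

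1. *ExpTime-complete, if $\mathcal L$ has no nominals. In this case $\mathcal L^\Omega_\subseteq$ translates polynomially into $\mathcal L$, and it has the finite model property whenever $\mathcal L$ does.*
2. *NExpTime-complete, if $\mathcal L$ has nominals but lacks inverse roles or lacks number restrictions. In this case consistent knowledge bases have models of exponential size.*
3. *N3ExpTime-complete, if $\mathcal L$ has nominals, inverse roles and number restrictions.*

*Both problems are decidable for $\mathcal{SROIQ}^\Omega_\subseteq$.*

For $\mathcal L=\mathcal{ALC}$, item 1 gives the conclusions of [7] for a larger language, unary union included, with a smaller target logic. Item 3 shows that inclusion raises the complexity of $\mathcal{SHOIQ}$ by two exponentials. We also settle the set-theoretic question.

**Theorem 2.** *It is NExpTime-complete to decide whether an existential formula over $=,\in,\subseteq,\cup,\setminus,\mathit{Pow}$ is satisfiable in some model of $\Omega$.*

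Section 2 fixes notation and Section 3 defines the logics. Section 4 gives the translation, and Section 5 treats nominals. Section 6 proves Theorem 2. Section 7 shows that counting along membership leads to undecidability. Sections 8 and 9 contain related work and conclusions.

## 2 Preliminaries

### 2.1 The base description logics

We use the usual syntax and semantics [2], without the unique name assumption. A *standard logic* is one of the logics $\mathcal L$ in the first sentence of Theorem 1. Number restrictions apply to simple roles, and numbers are written in binary. We abbreviate Boolean combinations of concepts with $\to$ and $\leftrightarrow$, and write $[M]=\{0,\dots,M-1\}$.

We rely on the following known results.

- Knowledge base consistency is ExpTime-complete for standard logics without nominals, and $\mathcal{ALC}$ has the finite model property [2,16].
- Consistency in $\mathcal{ALCHOIQ}$ is in NExpTime, also with binary numbers, because the same holds for two-variable logic with counting [15].
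- Consistency in $\mathcal{SROIQ}$ is decidable [10].

A *domino system* is a finite set of tiles with horizontal and vertical compatibility relations $H$ and $V$. Whether a given system tiles $\mathbb N\times\mathbb N$ is undecidable [3]. For $n\ge1$ put $M_0=n$ and $M_{h+1}=2^{M_h}$. The *$k$-exponential tiling problem* takes a domino system, $n$ in unary, and a word $w$ of at most $n$ tiles. It asks for a tiling of the $M_k\times M_k$ torus with $w_i$ at position $(i,0)$. It is hard for nondeterministic $k$-fold exponential time [3, Theorem 6.1.2].

### 2.2 The theory $\Omega$ and membership graphs

The axioms of $\Omega$ are
$$x\in y\cup z\leftrightarrow x\in y\lor x\in z,\qquad x\in y\setminus z\leftrightarrow x\in y\land x\notin z,$$
$$x\subseteq y\leftrightarrow\forall z\,(z\in x\to z\in y),\qquad x\in \mathit{Pow}(y)\leftrightarrow x\subseteq y.$$
Membership may be circular, and distinct sets may have the same members. A set is *transitive* if it includes each of its members.

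A *membership graph* is a pair $(\Delta,E)$ with $\Delta\neq\emptyset$ and $E:\Delta\to2^\Delta$. We call $E(x)$ the *extension* of $x$. For nodes of a graph, $z\in x$ means $z\in E(x)$, and $x\subseteq y$ means $E(x)\subseteq E(y)$. The members of a nonempty transitive set in an $\Omega$-model form a membership graph, whose inclusion agrees with that of the model. Every graph, finite or not, arises in this way.

**Lemma 1.** *Every membership graph $(\Delta,E)$ is the graph of a transitive set in an $\Omega$-model in which every subset of $\Delta$ is an extension.*

*Proof.* Let $U_0=\Delta$. Obtain $U_{k+1}$ from $U_k$ by adding one node with extension $X$ for each $X\subseteq U_k$ that is not yet an extension. In $\bigcup_kU_k$, the extensions are exactly the sets contained in some $U_k$. They are therefore closed under union and difference. If $E(y)\subseteq U_k$, then every $x\subseteq y$ lies in $U_{k+1}$, so $\{x\mid x\subseteq y\}$ is an extension too. Interpret $\cup$, $\setminus$ and $\mathit{Pow}$ by choosing nodes with the required extensions. A node with extension $\Delta$ is the desired transitive set. ∎

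## 3 The description logics $\mathcal L^\Omega_\subseteq$

**Definition 1.** The concepts of $\mathcal L^\Omega_\subseteq$ are built with the constructors of $\mathcal L$ and the constructors $\exists\rho.C$, where $\rho$ is one of $\in,\ni,\subseteq,\supseteq$. A knowledge base consists of axioms of the forms allowed in $\mathcal L$, over these concepts, and of *naming axioms* $a\approx C$.

An interpretation $I$ is an $\mathcal L$-interpretation whose domain $\Delta$ consists of the members of a transitive set in an $\Omega$-model. We put
$$(\exists\rho.C)^I=\{x\in\Delta\mid x\mathrel\rho y\text{ for some }y\in C^I\}.$$
The axiom $a\approx C$ holds if $E(a^I)=C^I$.

By Lemma 1, an interpretation amounts to an $\mathcal L$-interpretation together with an arbitrary membership graph on its domain. We use this description throughout. Concept satisfiability and consistency reduce to each other, by asserting the concept of a fresh individual and by testing $\top$. We therefore consider consistency only.

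Write $\forall\rho.C$ for $\neg\exists\rho.\neg C$. The power-set concept $\mathtt{Pow}(C)$ is $\forall{\ni}.C$, and the unary union $\bigcup C$ is $\exists{\in}.C$. The concept $\forall{\supseteq}.C$ applies the power-set to the current element: it holds at $x$ when $\mathit{Pow}(x)\cap\Delta\subseteq C^I$.

An $\mathcal{ALC}^\Omega$ knowledge base is rewritten in this language as follows. Its individuals are atoms, so each receives the axiom $a\approx\bot$. As in [7], each concept $C$ used as a member receives an individual $e_C$, with $e_C\approx C$. The axioms $C\in D$ and $(C,D)\in R$ become $D(e_C)$ and $R(e_C,e_D)$. The models of the result are exactly those of the translation $K^T$ of [7], with its role $e$ read as $\ni$. By [7, Propositions 1 and 3], concept satisfiability is preserved.

*Example.* Take the inclusion about taxa from the introduction, together with $e\approx\mathit{Eagle}$ and $\mathit{Protected}(e)$. These entail $\mathit{Taxon}\sqcap\mathtt{Pow}(\mathit{Eagle})\sqsubseteq\mathit{Protected}$. No axiom links an unnamed taxon of eagles to $e$. The link holds because of the members of the two sets.

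### 3.1 Types and skeletons

By naming subconcepts, we split a knowledge base $K$ into three parts: an $\mathcal L$ knowledge base $K_{\mathcal L}$, naming axioms whose concepts are names, and definitions
$$[\rho B]\equiv\exists\rho.B,\tag{1}$$
where $B$ and $[\rho B]$ are concept names. Whenever $[{\in}B]$ is defined, we also define $[{\subseteq}B]$. This takes polynomial time and changes models only by interpreting the new names. Let $\Sigma$ be the set of concept names of $K$. Conditions that mention bracketed names apply only when those names are in $\Sigma$.

A *type* is a set $t\subseteq\Sigma$ that contains $[{\subseteq}B]$ and $[{\supseteq}B]$ whenever it contains $B$. We define two relations on subsets of $\Sigma$.

- $t\preceq t'$ holds if every name $[{\supseteq}B]$ or $[{\ni}B]$ in $t$ is in $t'$, and every name $[{\subseteq}B]$ in $t'$ is in $t$.
- $s\lhd t$ holds if $B\in s$ implies $[{\ni}B]\in t$, and $[{\subseteq}B]\in t$ implies $[{\in}B]\in s$.

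The relation $\preceq$ is a preorder, and
$$s\lhd t\preceq t'\quad\text{implies}\quad s\lhd t'.\tag{2}$$

We write $\mathrm{tp}(x)$ for the set of names in $\Sigma$ that hold at $x$. A *skeleton* is a membership graph with an interpretation of $\Sigma$ satisfying the definitions (1).

**Lemma 2.** *A membership graph with an interpretation of $\Sigma$ is a skeleton if and only if every $\mathrm{tp}(x)$ is a type and:*

*(a) $z\in x$ implies $\mathrm{tp}(z)\lhd\mathrm{tp}(x)$;*

*(b) $x\subseteq y$ implies $\mathrm{tp}(x)\preceq\mathrm{tp}(y)$;*

*(c) if $[\rho B]\in\mathrm{tp}(x)$, then $x\mathrel\rho y$ for some $y$ with $B\in\mathrm{tp}(y)$.*

*Proof.* Necessity holds because $\subseteq$ is a preorder and $z\in x\subseteq y$ implies $z\in y$. For sufficiency, (c) gives one half of (1). For the other half, let $x\mathrel\rho y$ and $B\in\mathrm{tp}(y)$. Then $\mathrm{tp}(y)$ contains $[{\subseteq}B]$ and $[{\supseteq}B]$. Hence $[\rho B]\in\mathrm{tp}(x)$, by (a) if $\rho$ is $\in$ or $\ni$, and by (b) otherwise. ∎

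## 4 Translation of $\mathcal L^\Omega_\subseteq$ into $\mathcal L$

In this section $\mathcal L$ is a standard logic without nominals. We may assume that $K$ has an individual, and that each individual $a$ has exactly one naming axiom $a\approx N_a$. To arrange this, add that axiom with a fresh name $N_a$, and replace any other axiom $a\approx C$ by $N_a\equiv C$.

A *root* is an individual of $K$ or the extra symbol $o$. This symbol stands for an empty set, which need not be present in the domain. We add $N_o\equiv\bot$. For each root $r$ we add $\bar N_r\equiv\neg N_r$ and the definition of $[{\ni}\bar N_r]$.

### 4.1 Translating a knowledge base

The translation $K^\flat$ uses fresh roles $G$ and $R_\rho$. It also uses a fresh concept name $F_{r,A}$, called a *flag*, for each root $r$ and each $A\in\Sigma$. At any element, the flags describe sets $\tau_r=\{A\mid F_{r,A}\text{ holds}\}$. Let $\hat\rho$ be $\lhd,\rhd,\preceq,\succeq$ when $\rho$ is $\in,\ni,\subseteq,\supseteq$, respectively.

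The knowledge base $K^\flat$ contains $K_{\mathcal L}$ and axioms expressing the following, for all elements $x$, individuals $a,b$ and roots $r$.

- **(T1)** $G(a,b)$. Also $F\sqsubseteq\forall R.F$ and $\neg F\sqsubseteq\forall R.\neg F$, for each flag $F$ and each role name $R$ of $K^\flat$.
- **(T2)** $\mathrm{tp}(x)$ is a type, $\tau_o\preceq\mathrm{tp}(x)$, and $\mathrm{tp}(a)=\tau_a$.
- **(T3)** $N_a\in\mathrm{tp}(x)$ if and only if $\mathrm{tp}(x)\lhd\tau_a$.
- **(T4)** If $[{\ni}\bar N_r]\notin\mathrm{tp}(x)$, then $\mathrm{tp}(x)\preceq\tau_r$.
- **(T5)** $[\rho B]\sqsubseteq\exists R_\rho.B$, and every $R_\rho$-edge $(x,y)$ satisfies $\mathrm{tp}(x)\mathrel{\hat\rho}\mathrm{tp}(y)$.

Conditions (T2)–(T4) are Boolean inclusions and assertions of polynomial size. The edge condition in (T5) is a list of inclusions of the forms $A\sqsubseteq\forall R_\rho.A'$ and $\exists R_\rho.A'\sqsubseteq A$. Thus $K^\flat$ is an $\mathcal L$ knowledge base computable in polynomial time.

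**Proposition 1 (Soundness).** *Every model of $K$ expands to a model of $K^\flat$.*

*Proof.* Interpret $R_\rho$ as $\rho$ and $G$ as the full relation. Make the flags constant, with $\tau_a=\mathrm{tp}(a^I)$. If some element has no members, let $\tau_o$ be its type. Otherwise let $\tau_o$ be the set of all names $[{\subseteq}B]$, which is $\preceq$-below every type. Then (T1) is clear, and (T2) and (T5) follow from Lemma 2.

If $x$ satisfies $N_a$, then $x\in a^I$, so $\mathrm{tp}(x)\lhd\tau_a$. If it does not, then $\bar N_a\in\mathrm{tp}(x)$ while $[{\ni}\bar N_a]\notin\tau_a$, so $\mathrm{tp}(x)\lhd\tau_a$ fails. This proves (T3). The hypothesis of (T4) says that $x\subseteq a^I$ when $r=a$, and that $x$ has no members when $r=o$. Lemma 2(b) applies in both cases. ∎

In the other direction we must supply the required inclusions without creating harmful ones. We do so by making tagged copies of the elements, which serve to separate sets.

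**Proposition 2 (Completeness).** *If $K^\flat$ has a model, then $K$ has a model. If the former is finite, the latter can be chosen finite.*

*Proof.* Let $J$ be a model of $K^\flat$. By (T1), the individuals lie in one connected component, on which the flags are constant. Restrict $J$ to this component, and let $\Theta$ be the set of types realized in it.

Take the disjoint union of copies of $J$ indexed by triples $(r,s,i)$, where $r$ is a root or the symbol $*$, $s\in\Theta$ and $i\in\{0,1\}$. Interpret all individuals in one fixed copy with $r=*$. Since $\mathcal L$ has no nominals, this is a model of $K_{\mathcal L}$. It is finite if $J$ is.

For an element $u=(x,r,s,i)$, put $\mathrm{tag}(u)=s$ and $\mathrm{bit}(u)=i$. Define $\mathrm{root}(u)$ to be:

- $r$, if $r$ is a root and $\tau_r\preceq\mathrm{tp}(x)$;
- some individual $a$ with $a^J=x$, if $r=*$ and there is one;
- $o$ in all other cases.

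By (T2), we always have $\tau_{\mathrm{root}(u)}\preceq\mathrm{tp}(u)$. Declare $v\in u$ when $\mathrm{tp}(v)\lhd\mathrm{tp}(u)$ and
$$\mathrm{bit}(v)\ne\mathrm{bit}(u)\quad\text{or}\quad\mathrm{tag}(v)\preceq\mathrm{tp}(u)\quad\text{or}\quad N_{\mathrm{root}(u)}\in\mathrm{tp}(v).\tag{3}$$

Suppose $u$ interprets $a$. Its root is an individual $b$ with $\tau_b=\tau_a$. By (T3), $\mathrm{tp}(v)\lhd\tau_a$ implies the third alternative of (3). So the members of $u$ are the elements $v$ with $\mathrm{tp}(v)\lhd\tau_a$, which are the instances of $N_a$. Thus the naming axioms hold.

It remains to check the conditions of Lemma 2. Condition (a) holds by definition.

For (b), let $u,u'$ have types $t\not\preceq t'$, and put $r'=\mathrm{root}(u')$. Since $\tau_{r'}\preceq t'$, we have $t\not\preceq\tau_{r'}$. By (T4) and (T5), $J$ has an element $z$ with $\mathrm{tp}(z)\lhd t$ and $N_{r'}\notin\mathrm{tp}(z)$. Let $v=(z,o,t,\mathrm{bit}(u'))$. Then $v\in u$ by the second alternative of (3), while all three alternatives fail for $u'$. Hence $u\not\subseteq u'$.

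For (c), let $u$ have type $t$ and bit $i$, with $[\rho B]\in t$. By (T5), some $y$ in $J$ satisfies $B$ and $t\mathrel{\hat\rho}\mathrm{tp}(y)$. According to $\rho$, we have
$$u\ni(y,o,t,i),\qquad u\in(y,o,t,1-i),\qquad u\subseteq(y,\mathrm{root}(u),t,i),\qquad u\supseteq(y,o,t,i).$$
The first two cases are immediate from (3). In the third, the two elements have the same root and bit, so (2) and the transitivity of $\preceq$ give the inclusion. The fourth is proved in the same way, since the third alternative of (3) never holds for the root $o$. ∎

Together with the known bounds for $\mathcal L$, this proves item 1 of Theorem 1.

**Proposition 3.** *For a standard logic $\mathcal L$ without nominals, consistency in $\mathcal L^\Omega_\subseteq$ is ExpTime-complete. If $\mathcal L$ has the finite model property, then so does $\mathcal L^\Omega_\subseteq$.*

## 5 Base logics with nominals

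With nominals, $a\approx C$ is equivalent to $C\equiv\exists{\in}.\{a\}$. So we assume that $K$ consists of $K_{\mathcal L}$ and the definitions (1). Models of $K_{\mathcal L}$ can no longer be copied freely, but the nodes of a skeleton can.

### 5.1 Finite skeletons

**Lemma 3.** *If a model $J$ of $K_{\mathcal L}$ has a type-preserving map $\pi$ onto a skeleton, then $J$ expands to a model of $K$.*

*Proof.* Declare $z\in x$ when $\pi z\in\pi x$. As $\pi$ is onto, $x\subseteq y$ holds exactly when $\pi x\subseteq\pi y$. The conditions of Lemma 2 then pull back along $\pi$. ∎

The next lemma shrinks a skeleton while keeping a prescribed finite part uncopied.

**Lemma 4.** *Let a skeleton have domain $\Delta$ and realize the set of types $\Theta$. Let $P\subseteq\Delta$ be finite. There is a skeleton with domain $\Delta_0\supseteq P$ such that the elements of $P$ keep their types, $\Delta_0\setminus P$ and $\Delta\setminus P$ realize the same types, and*
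$$|\Delta_0\setminus P|\le 2\,|\Theta|^2\,16^{|P|}.$$

*Proof.* The *colour* of $x\in\Delta$ consists of $\mathrm{tp}(x)$ and the four sets $\{p\in P\mid x\mathrel\rho p\}$. Choose $Q\subseteq\Delta\setminus P$ with one element of each colour that occurs outside $P$. For $x\notin P$, let $\hat x$ be its representative in $Q$. For $x\in P$, let $\hat x=x$.

Say that $x$ *admits* $z$ if $\mathrm{tp}(z)\lhd\mathrm{tp}(x)$ and $z\in p$ for all $p\in P$ with $x\subseteq p$. This depends only on the colours of $x$ and $z$, and it holds when $z\in x$. If $x$ admits $z$ and $x\subseteq y$, then $y$ admits $z$, by (2).

Let $\Delta_0$ be the disjoint union of $P$ and $Q\times\Theta\times\{0,1\}$. Put $\pi p=p$ for $p\in P$, and $\pi(z,s,j)=z$. Give each $u$ the type of $\pi u$. The bit of $(z,s,j)$ is $j$, and elements of $P$ have bit $0$. The claims about types and size are clear.

We define the new membership $\in_0$. If $u$ or $v$ is in $P$, let $v\in_0u$ mean $\pi v\in\pi u$. Otherwise, for $v=(z,s,j)$, let $v\in_0u$ mean that one of the following holds:

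1. $z\in p\subseteq\pi u$ for some $p\in P$;
2. $\pi u$ admits $z$, and either $j\neq\mathrm{bit}(u)$ or $s\preceq\mathrm{tp}(u)$.

Since $z$ and $\hat z$ have the same colour, for every $u$ and $j$ we have
$$z\in\pi u\text{ and }z\notin P\quad\Longrightarrow\quad(\hat z,\mathrm{tp}(u),j)\in_0u.\tag{4}$$

We check Lemma 2. Condition (a) holds because $v\in_0u$ always implies that $\pi u$ admits $\pi v$.

For (b), let $\mathrm{tp}(u)\not\preceq\mathrm{tp}(u')$. Some $z$ is then a member of $\pi u$ but not of $\pi u'$. If $z\in P$, it also separates $u$ from $u'$. Otherwise take $v=(\hat z,\mathrm{tp}(u),\mathrm{bit}(u'))$, so that $v\in_0u$ by (4). If $u'\in P$, then $v\notin_0u'$ by the colour of $z$. If $u'\notin P$, clause 1 would imply $z\in\pi u'$, and clause 2 fails by the choice of $v$. So $u\not\subseteq_0u'$.

For (c), let $\pi u\mathrel\rho y$. It suffices to find $u'$ with $\pi u'=\hat y$ such that $u\mathrel\rho u'$ in the new graph. When $y\in P$ and $\rho$ is $\in$ or $\ni$, take $u'=y$. When $y\notin P$, use (4) for $\ni$, and take $(\hat y,\mathrm{tp}(u),1-\mathrm{bit}(u))$ for $\in$. The cases $\subseteq$ and $\supseteq$ follow from this claim:

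*If $x\subseteq y$, $\pi u=\hat x$ and $\pi u'=\hat y$, and if $u,u'$ have equal bits whenever both lie outside $P$, then $u\subseteq_0u'$.*

To prove it, let $v\in_0u$. If $v\in P$, then $v\in x\subseteq y$, so $v\in_0u'$. Now let $v=(z,s,j)$.

- Suppose $u\in P$ or clause 1 holds. Then $z\in p\subseteq x$ for some $p\in P$, with $p=u$ in the first case. Hence $p\subseteq\hat y$, and $v\in_0u'$ whether or not $u'\in P$.
- Suppose $u\notin P$ and clause 2 holds. Then $\hat y$ admits $z$. If $u'\in P$, this gives $z\in u'$. Otherwise clause 2 holds for $u'$, since the bits agree and $\mathrm{tp}(u)\preceq\mathrm{tp}(u')$. ∎

Let $S$ be a finite skeleton that realizes the set of types $\Theta$, with $n_t$ nodes of type $t$. Let $C_t$ be the conjunction of names and negated names describing $t$. With a fresh role $G$ and a fresh individual $b$, put
$$K_{\mathcal L}[S]=K_{\mathcal L}\cup\Big\{\top\sqsubseteq\bigsqcup_{t\in\Theta}C_t\Big\}\cup\{(\ge n_t\,G.C_t)(b)\mid t\in\Theta\}.$$
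A model of $K_{\mathcal L}[S]$ has a type-preserving map onto $S$. By Lemma 3, if $K_{\mathcal L}[S]$ is consistent, then so is $K$.

**Proposition 4.** *Consistency in $\mathcal{SROIQ}^\Omega_\subseteq$ is decidable.*

*Proof.* Given a model of $K$, let $P$ consist of the elements whose type is realized finitely often, and obtain $S$ from Lemma 4. Each type occurs in the model at least as often as in $S$, and both realize the same types. So $K_{\mathcal L}[S]$ is consistent.

Thus $K$ is consistent exactly when $K_{\mathcal L}[S]$ is consistent for some finite skeleton $S$. Consistency is therefore recursively enumerable. So is inconsistency, since $K$ is a first-order sentence about an arbitrary membership graph. ∎

### 5.2 Upper bounds

Let $\mathcal L$ be a standard logic with nominals. By naming subconcepts, we may assume that $K_{\mathcal L}$ consists of role axioms, role assertions, Boolean inclusions between names, a definition $A\equiv\{a\}$ for each individual $a$, and definitions $A\equiv(\ge m\,R.B)$. Here $m\geq1$, and $R$ is simple if $m>1$.

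We remove transitivity in the usual way. For each $A\equiv\exists R.B$ and each transitive subrole $S$ of $R$, including $R$ itself, add $\exists S.(B\sqcup X)\sqsubseteq X\sqsubseteq A$ with $X$ fresh. Then drop the transitivity axioms. An old model expands by reading $X$ as $\exists S.B$. A new model becomes an old one when each role is enlarged by the transitive closures of its transitive subroles. Neither step changes the domain or the old concept names, so the definitions (1) are unaffected.

Restore the normal form, let $\Sigma$ include the new names, and let $c$ be the sum of the numbers $m$ in the definitions. This number is at most exponential in $|K|$.

**Proposition 5.** *If $\mathcal L$ lacks inverse roles or lacks number restrictions, every consistent $K$ has a model of exponential size. Hence consistency is in NExpTime.*

*Proof.* Let $I$ be a model with domain $\Delta$. Let $P$ be the set of named elements, and let $\Theta'$ be the set of types realized outside $P$. Lemma 4 gives a skeleton $S$ of exponential size. Put $M=\max(c,|S|)$ and $D=P\cup(\Theta'\times[M])$, giving $(t,i)$ the type $t$. Then $D$ has a type-preserving map onto $S$, and it satisfies the Boolean inclusions and the definitions of nominals. By Lemma 3, it remains to interpret the roles.

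Without number restrictions, put an $R$-edge from $u$ to $v$ whenever $I$ has an $R$-edge between elements of these two types. This preserves every definition $A\equiv\exists R.B$, also for inverse $R$.

Without inverse roles, choose for each $u\in D$ an element $x\in\Delta$ of the same type, with $x=u$ if $u\in P$. Select all of $P$, and select $m$ witnesses for each restriction $(\ge m\,R.B)$ of $K$ that holds at $x$. Take a type-preserving injection $g$ of the selected elements into $D$ that fixes $P$. Put an $R$-edge from $u$ to $g(y)$ exactly when $(x,y)\in R^I$. True restrictions keep their witnesses. False ones stay false, since $g$ is injective.

Both constructions preserve role inclusions and role assertions. ∎

When all three features are present, we need to bound the part of a model that cannot be copied.

**Lemma 5.** *Let $I$ be a model of $K_{\mathcal L}$ with domain $\Delta$. There are a set $P\subseteq\Delta$ of at most doubly exponential size and a model $J$ of $K_{\mathcal L}$ with the following properties. The domain of $J$ contains $\Delta$, with types unchanged. Every new element has a type realized in $\Delta\setminus P$, and each such type is realized infinitely often in $J$.*

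*Proof.* Let $\ell(x,y)$ be the set of roles of $K$ and their inverses that hold from $x$ to $y$. Call $x$ and $y$ *neighbours* if this set is nonempty. The *patterns* of $y$ are $\mathrm{tp}(y)$ and the triples $(\mathrm{tp}(y),\ell(y,x),\mathrm{tp}(x))$ for its neighbours $x$. There are at most exponentially many patterns in all.

Call $y$ *tied* to $p$ if, for some restriction $(\ge m\,R.B)$ of $K$ that is false at $p$, we have $(p,y)\in R^I$ and $y\in B^I$. At most $c$ elements are tied to $p$.

Start with $P$ the set of named elements. An element is *free* if it is outside $P$ and tied to no element of $P$. While some element outside $P$ has a pattern that no free element has, add to $P$ all elements tied to its current elements. After such a round, no element outside $P$ has that pattern. So there are at most exponentially many rounds, and each multiplies $|P|$ by at most $c+1$. At the end $|P|$ is at most doubly exponential, and every pattern occurring outside $P$ occurs at a free element.

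For each type $t$ realized outside $P$, we add infinitely many trees of new nodes. Each new node $v$ imitates a free element $h(v)$ and takes its type. The top node of a tree imitates a free element of type $t$. For every other node, one neighbour of $h(v)$ will have been *reserved* to correspond to the parent. Treat each unreserved neighbour $x$ of $h(v)$ as follows.

- If $x\in P$, join $v$ to $x$ by the roles $\ell(h(v),x)$.
- If $x\notin P$, its pattern $(\mathrm{tp}(x),\ell(x,h(v)),\mathrm{tp}(h(v)))$ also occurs at a free element $y$, through some neighbour $y'$. Create a child $w$ of $v$, with $h(w)=y$ and $\ell(w,v)=\ell(y,y')$, and reserve $y'$.

The neighbours of $v$ correspond bijectively to those of $h(v)$, with the same types and roles. So $v$ satisfies the same number restrictions as $h(v)$. Elements of $\Delta\setminus P$ keep their neighbours. An element $p\in P$ only gains neighbours, so its true restrictions stay true. If $(\ge m\,R.B)$ is false at $p$, then $p$ gains no $R$-successor $v$ in $B$, because $h(v)$ would be tied to $p$.

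Role inclusions hold because sets of roles are copied from $I$. The definitions of nominals hold because free elements are unnamed. The other axioms are clearly preserved. ∎

**Proposition 6.** *Consistency in $\mathcal{SHOIQ}^\Omega_\subseteq$ is in N3ExpTime.*

*Proof.* Given a model of $K$, take $P$ and $J$ from Lemma 5. Apply Lemma 4 to the original model and $P$. This gives a skeleton $S$ of at most triply exponential size, which realizes the same types as $J$. A type realized outside $P$ occurs infinitely often in $J$. Every other type occurs in $S$ only on $P$, which is part of $J$. So $K_{\mathcal L}[S]$ is consistent.

The algorithm guesses $S$ within this size bound, checks that it is a skeleton, and tests $K_{\mathcal L}[S]$. This is an $\mathcal{ALCHOIQ}$ knowledge base. Its size is at most doubly exponential, as the numbers $n_t$ are written in binary. The test therefore takes nondeterministic triply exponential time. ∎

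### 5.3 Lower bounds

**Proposition 7.** *Consistency is NExpTime-hard in $\mathcal{ALCO}^\Omega_\subseteq$ and N3ExpTime-hard in $\mathcal{ALCOIQ}^\Omega_\subseteq$.*

*Proof.* We reduce the $k$-exponential tiling problem, with $k=1$ and $k=3$ respectively. Numbers are stored in the extensions of sets. Inclusion then connects all sets that store the same numbers.

**Registers.** For each level $h=1,\dots,k$ we have three *registers*. A register $r$ has two concept names $Z_r^0,Z_r^1$, called its *blocks*. Put $Z_r=Z_r^0\sqcup Z_r^1$ and $Z_J=\bigsqcup_{r\in J}Z_r$, and let $Z$ be the union of all blocks. We declare the blocks pairwise disjoint and add $\top\sqsubseteq\mathtt{Pow}(Z)$. For each block $\beta$ we add $e_\beta\approx\beta$. The concept $\mathit{All}(\beta)=\exists{\supseteq}.\{e_\beta\}$ then holds at exactly the sets that include $\beta$.

We shall show that, in every model, the blocks of a register $r$ of level $h$ can be enumerated without repetition as $Z_r^b=\{z^b_{r,i}\mid i\in[M_{h-1}]\}$. For $a\in[M_h]$ with binary digits $a_i$, put
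$$\mathrm{code}_r(a)=\{z^{a_i}_{r,i}\mid i\in[M_{h-1}]\}.$$
An element $x$ has *value $a$ in $r$* if $E(x)\cap Z_r=\mathrm{code}_r(a)$. It may have no value in $r$. All codes for $r$ have the same finite size, so:
$$\text{if }x\subseteq y\text{ and both have values in }r,\text{ these values are equal.}\tag{5}$$

For distinct registers $r,s$ of level $h$, we shall define concepts $\mathit{Def}_r$, $\mathit{Zero}_r$, $\mathit{Eq}_{r,s}$ and $\mathit{Succ}_{r,s}$. We call them *exact* if they hold precisely at the elements that have, respectively, a value in $r$; the value $0$ in $r$; equal values in $r$ and $s$; and values $a$ in $r$ and $a+1\bmod M_h$ in $s$, for some $a$.

For a nonempty set $J$ of registers, let $\mathit{Def}_J$ be the conjunction of the $\mathit{Def}_r$ with $r\in J$, and put
$$\langle J\rangle C=\mathit{Def}_J\sqcap\exists{\supseteq}.\big(\mathit{Def}_J\sqcap\exists{\subseteq}.(\mathit{Def}_J\sqcap C)\big).$$
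We add the following axioms for all nonempty $J$.

- **(A1)** $\mathit{Def}_J\sqsubseteq\exists{\supseteq}.(\mathit{Def}_J\sqcap\mathtt{Pow}(Z_J))$.
- **(A2)** $\mathit{Def}_J\sqsubseteq\langle J\rangle\mathit{Zero}_r$ for $r\notin J$. Also $\mathit{Zero}_r(c_r)$ for every $r$, with $c_r$ fresh.
- **(A3)** $\mathit{Def}_J\sqsubseteq\langle J\rangle\mathit{Eq}_{s,r}\sqcap\langle J\rangle\mathit{Succ}_{s,r}$ for $s\in J$ and $r\notin J$ of the same level.

We use an instance of these axioms only after the concepts in it have been proved exact. Under this proviso they have two consequences.

*First, $x$ satisfies $\langle J\rangle C$ exactly when $x$ has values in $J$ and some instance of $C$ has the same values in $J$.* One direction is (5). For the other, (A1) supplies a set consisting of just the codes of these values, and it is included in both elements.

*Second, let $J$ be a possibly empty set containing no register of level $h$. If a tuple of values in $J$ occurs at some element, then it also occurs with any prescribed values in two registers $p,q$ of level $h$.* By (A2) it occurs with $(0,0)$. To pass from $(a,b)$ to $(a+1,b)$, use (A3) to put $a+1$ in the third register of level $h$. Then disregard $p$, and use (A3) to copy the third register into $p$. The argument for $q$ is symmetric.

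**Level 1.** Let the $z^b_{r,i}$, for $i<n$, be individuals declared pairwise distinct, and add $Z_r^b\equiv\bigsqcup_i\{z^b_{r,i}\}$. Exact versions of the four concepts are Boolean combinations, of polynomial size, of the concepts $\exists{\ni}.\{z^b_{r,i}\}$. For $k=1$, only the last two steps of the proof remain.

**Bounding cardinalities.** For $d\le2^n$, polynomially many $\mathcal{ALCOIQ}$ axioms can say that a concept $C$ has at most $2^d$ instances. Use a fresh name $D$, a fresh role $R$, a fresh individual $a$, and a binary counter made of $n+1$ fresh names. Require the following:

- instances of $C$ are in $D$ and have counter $d$;
- instances of $D$ with counter $0$ equal $a$;
- instances of $D$ with positive counter have an $R$-successor in $D$;
- the counter decreases by one along $R$, and $\top\sqsubseteq(\le2\,R^-.\top)$.

By induction, at most $2^j$ instances of $D$ have counter $j$. Conversely, up to $2^d$ instances can be made leaves of a binary tree with auxiliary inner nodes. Taking $d=n$ and $d=2^n$ gives the bounds $M_1$ and $M_2$.

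**From level $h$ to level $h+1$.** Let $h\in\{1,2\}$, and assume that the concepts of level $h$ are exact. Fix two registers $p,q$ of level $h$. For each register $r$ of level $h+1$, take fresh names $U_r,Y_r$ and add:

- **(B1)** Each of $Z_r^0,Z_r^1,U_r,Y_r$ has at most $M_h$ instances.
- **(B2)** $U_r\sqsubseteq\mathit{Def}_p\sqsubseteq\langle p\rangle U_r$ and $Y_r\sqsubseteq\mathit{Def}_q\sqsubseteq\langle q\rangle Y_r$.
- **(B3)** $\mathit{Def}_{p,q}\sqcap\neg\mathit{Eq}_{p,q}\sqsubseteq\langle p,q\rangle(\exists{\supseteq}.U_r\sqcap\exists{\subseteq}.Y_r)$.
- **(B4)** $Z_r\sqsubseteq\exists{\in}.U_r$ and $Y_r\sqsubseteq\neg\mathit{All}(Z_r^0)\sqcap\neg\mathit{All}(Z_r^1)$.

All pairs of values in $p,q$ occur. By (B1) and (B2), $U_r$ consists of exactly one element $u_i$ for each value $i$ in $p$. Likewise, $Y_r$ consists of exactly one element $y_j$ for each value $j$ in $q$. By (B3) and (5),
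$$u_i\subseteq y_j\quad\text{whenever }i\neq j.$$

Fix $b\in\{0,1\}$. By (B4), we can choose an element $z^b_{r,j}$ of $Z_r^b$ outside $y_j$, and it belongs to some $u_i$. The last display forces $i=j$. It follows that $z^b_{r,j}\in y_{j'}$ for all $j'\ne j$. The chosen elements are thus distinct, and by (B1) they exhaust the block. This is the promised enumeration, and
$$E(u_i)\cap Z_r=\{z^0_{r,i},z^1_{r,i}\}=Z_r\setminus E(y_i).\tag{6}$$

Next we provide sets with which to test an arbitrary extension. Put
$$\begin{aligned}
\mathit{Both}_r&=\exists{\subseteq}.U_r\sqcap\exists{\ni}.Z_r^0\sqcap\exists{\ni}.Z_r^1,\\
\mathit{None}_r&=\exists{\supseteq}.Y_r\sqcap\neg\mathit{All}(Z_r^0)\sqcap\neg\mathit{All}(Z_r^1),\\
\mathit{One}_r&=\exists{\subseteq}.U_r\sqcap\mathit{Def}_p\sqcap\exists{\ni}.Z_r^1.
\end{aligned}$$
Let $\mathit{Rest}_r$ be the conjunction of $\mathit{All}(\beta)$ over the blocks of all other registers, and add:

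- **(B5)** $U_r\sqsubseteq\exists{\supseteq}.(\mathit{Both}_r\sqcap\mathtt{Pow}(Z_r))$.
- **(B6)** $Y_r\sqsubseteq\exists{\subseteq}.(\mathit{None}_r\sqcap\mathit{Rest}_r)$.
- **(B7)** $U_r\sqsubseteq\exists{\supseteq}.(\mathit{One}_r\sqcap\mathtt{Pow}(Z_p\sqcup Z_r^1))$.

By (6), every instance of $\mathit{Both}_r$ includes a pair $\{z^0_{r,i},z^1_{r,i}\}$. By (B5), each such pair is the extension of an instance. Dually, every instance of $\mathit{None}_r$ is disjoint from such a pair. By (B6), the complement in $Z$ of each pair is the extension of an instance. Hence
$$\mathit{Def}_r=\neg\exists{\supseteq}.\mathit{Both}_r\sqcap\neg\exists{\subseteq}.\mathit{None}_r$$
holds precisely at the sets that contain exactly one element of every pair. So it is exact.

Put $\mathit{Bit}_r=\exists{\supseteq}.\mathit{One}_r$, and let $x$ have value $i$ in $p$. Then $x$ satisfies $\mathit{Bit}_r$ exactly when $z^1_{r,i}\in x$. Indeed, an instance of $\mathit{One}_r$ included in $x$ is included in $u_i$ by (5), so it contains $z^1_{r,i}$ by (6). Conversely, (B7) supplies an instance with extension $\mathrm{code}_p(i)\cup\{z^1_{r,i}\}$.

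For distinct $r,s$ of level $h+1$, now put
$$\begin{aligned}
\mathit{Diff}&=\neg(\mathit{Bit}_r\leftrightarrow\mathit{Bit}_s),\\
\mathit{Carry}&=\mathit{Zero}_p\sqcup\langle r,s,p\rangle\big(\mathit{Succ}_{q,p}\sqcap\langle r,s,q\rangle(\mathit{Eq}_{q,p}\sqcap\mathit{Bit}_r\sqcap\neg\mathit{Bit}_s)\big),\\
\mathit{Zero}_r&=\mathit{Def}_r\sqcap\neg\langle r\rangle(\mathit{Def}_p\sqcap\mathit{Bit}_r),\\
\mathit{Eq}_{r,s}&=\mathit{Def}_{r,s}\sqcap\neg\langle r,s\rangle(\mathit{Def}_p\sqcap\mathit{Diff}),\\
\mathit{Succ}_{r,s}&=\mathit{Def}_{r,s}\sqcap\neg\langle r,s\rangle\big(\mathit{Def}_p\sqcap\neg(\mathit{Diff}\leftrightarrow\mathit{Carry})\big).
\end{aligned}$$
By the two consequences of (A1)–(A3), the last three concepts examine every digit position. At an element with values $a,b,i$ in $r,s,p$, the concept $\mathit{Carry}$ says that $i=0$, or that $a_{i-1}=1$ and $b_{i-1}=0$. We have $b=a+1\bmod M_{h+1}$ exactly when $a$ and $b$ differ at just those positions. So all concepts of level $h+1$ are exact.

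**The tiling.** Let $r,s,t$ be the registers of level $k$. The values of an element in $r,s$ are its *position*. Put
$$\mathit{Right}\,C=\langle r,s\rangle\big(\mathit{Succ}_{r,t}\sqcap\langle s,t\rangle(\mathit{Eq}_{t,r}\sqcap\langle r,s\rangle C)\big).$$
By (A3), this holds at an element with position $(a,b)$ exactly when some instance of $C$ has position $(a+1,b)$. Define $\mathit{Up}$ by exchanging $r$ and $s$. With a name $T_d$ for each tile $d$, add
$$\mathit{Def}_{r,s}\sqsubseteq\bigsqcup_dT_d,\qquad \mathit{Zero}_r\sqcap\mathit{Zero}_s\sqsubseteq\mathit{Right}^{\,i}\,T_{w_i}\quad(i<|w|),$$
$$T_d\sqsubseteq\neg\mathit{Right}\,T_{d'}\quad((d,d')\notin H),\qquad T_d\sqsubseteq\neg\mathit{Up}\,T_{d'}\quad((d,d')\notin V).$$
There are at most nine registers and three levels, so the whole knowledge base has polynomial size.

In a model, every position occurs and carries a tile, and $(i,0)$ carries $w_i$. Any tiles carried by adjacent positions are compatible. Choosing one tile per position, with $w_i$ at $(i,0)$, gives a solution.

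**The intended model.** Conversely, suppose a tiling is given. Take disjoint blocks of the stated sizes, whose elements have no members. Add one element for every subset of $Z$, with that subset as its extension. Add memberless auxiliary nodes for (B1). Let $U_r$ and $Y_r$ consist of the sets
$$u_i=\mathrm{code}_p(i)\cup\{z^0_{r,i},z^1_{r,i}\},\qquad y_j=Z_p\cup\mathrm{code}_q(j)\cup\big(Z_r\setminus\{z^0_{r,j},z^1_{r,j}\}\big).$$
Interpret $e_\beta$ as the block $\beta$ and $c_r$ as $\mathrm{code}_r(0)$. Let $T_d$ consist of the sets whose position has tile $d$.

We verify the axioms in the order in which they were used above, so that the concepts in each are already known to be exact. Axioms (A1)–(A3) hold because all subsets of $Z$ are present. Axioms (B1), (B2) and (B4) hold by construction. The set $u_i\cup\mathrm{code}_q(j)$ witnesses (B3). The test sets described after (B7) witness (B5)–(B7). The tiling axioms hold by the choice of the $T_d$. ∎

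Propositions 3–7 together prove Theorem 1.

## 6 The existential fragment of $\Omega$

A concept $\mathtt{Pow}(C)$ sees only those subsets that lie in the domain. An arbitrary formula of $\Omega$ also constrains all the sets that the axioms force to exist. A finite certificate must therefore show that these further sets can be accommodated.

Let $\varphi$ be quantifier-free. For a membership graph $G=(W,E)$, put $\mathit{Pow}_G(c)=\{u\in W\mid E(u)\subseteq E(c)\}$.

**Definition 2.** A *certificate* for $\varphi$ is a finite membership graph $G=(W,E)$ with a map $\tau\mapsto c_\tau$ from the subterms of $\varphi$ onto a set $C\subseteq W$, subject to three conditions.

- **(C1)** The extensions of $c_{\sigma\cup\tau}$, $c_{\sigma\setminus\tau}$ and $c_{\mathit{Pow}(\tau)}$ are $E(c_\sigma)\cup E(c_\tau)$, $E(c_\sigma)\setminus E(c_\tau)$ and $\mathit{Pow}_G(c_\tau)$. Subterms that apply the same function symbol to arguments with the same images have the same image.
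- **(C2)** $\varphi$ is true in $G$ when each $\tau$ is evaluated as $c_\tau$.
- **(C3)** For every $A\subseteq W$ there is a node $f(A)$ such that, for all $c\in C$, we have $E(f(A))\subseteq E(c)$ if and only if $A\subseteq E(c)$.

**Proposition 8.** *If $\varphi$ is satisfiable in an $\Omega$-model, it has a certificate with at most $|C|+4^{|C|}$ nodes. If $\varphi$ has a certificate, it is satisfiable in an $\Omega$-model.*

*Proof.* Take a satisfying assignment in an $\Omega$-model, and let $c_\tau$ be the value of $\tau$. For each element $u$, put
$$\mathrm{in}(u)=\{c\in C\mid u\in c\},\qquad\mathrm{sub}(u)=\{c\in C\mid u\subseteq c\}.$$
Let $W$ consist of $C$ and one element for each realized pair $(\mathrm{in}(u),\mathrm{sub}(u))$. Define
$$E(w)=\{v\in W\mid\mathrm{sub}(w)\subseteq\mathrm{in}(v)\}.$$

For $c\in C$ and $v\in W$, we have $v\in E(c)$ exactly when $v\in c$ in the model. Also, $E(w)\subseteq E(c)$ exactly when $w\subseteq c$ in the model. The direction from right to left is immediate. For the other, if $v\in w$ and $v\notin c$, then the representative of $v$ lies in $E(w)\setminus E(c)$. These two equivalences give (C1) and (C2).

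For $v\in W$, let $d_v$ be the intersection of the sets in $\mathrm{in}(v)$, or $\mathit{Pow}(v)$ if there are none. Intersections are formed using difference. Since $v\in d_v$, we have $\mathrm{sub}(d_v)=\mathrm{in}(v)$. For $A\subseteq W$, let $d_A$ be the union of the $d_v$ with $v\in A$, or any memberless set if $A=\emptyset$. Then $d_A\subseteq c$ exactly when $A\subseteq E(c)$. The representative of $d_A$ serves as $f(A)$.

For the converse, we build graphs $G_k=(W_k,E_k)$ with sets $C_k\subseteq W_k$ and maps $f_k$ satisfying (C3), starting from the certificate. Obtain $W_{k+1}$ by adding a new node $[A]$ for each $A\subseteq W_k$. For old nodes $u$ and new nodes $[A]$, put
$$\pi u=u,\quad B(u)=E_k(u),\qquad\qquad\pi[A]=f_k(A),\quad B([A])=A.$$
Define $E_{k+1}(u)=\pi^{-1}(B(u))$ for all $u\in W_{k+1}$. As $\pi$ is onto $W_k$,
$$E_{k+1}(u)\subseteq E_{k+1}(u')\iff B(u)\subseteq B(u').\tag{7}$$
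Thus membership and inclusion between old nodes are unchanged.

Put $C_{k+1}=W_{k+1}$ and $f_{k+1}(A)=[\pi(A)]$. Condition (C3) follows from (7), because $A\subseteq E_{k+1}(c)$ is equivalent to $\pi(A)\subseteq B(c)$.

For $c\in C_k$, condition (C3) at stage $k$ shows that $B(u)\subseteq E_k(c)$ exactly when $E_k(\pi u)\subseteq E_k(c)$. By (7), this says
$$\mathit{Pow}_{G_{k+1}}(c)=\pi^{-1}(\mathit{Pow}_{G_k}(c)).$$
Union and difference also commute with $\pi^{-1}$. Now consider, for $c,c'\in C_k$, one of the equations
$$E(d)=E(c)\cup E(c'),\qquad E(d)=E(c)\setminus E(c'),\qquad E(d)=\mathit{Pow}_G(c).$$
A solution $d$ in $G_k$ remains a solution in all later graphs. Moreover, $G_{k+1}$ contains the solution $[A]$, where $A$ is the right-hand side computed in $G_k$.

In the union of the graphs, membership and inclusion between two nodes agree with those of any stage containing both. So solutions remain solutions in the union, and every such equation has one. Interpret the function symbols as the certificate prescribes where it does so, and by arbitrary solutions elsewhere. By (C1) this is well defined and gives an $\Omega$-model. By (C2) it satisfies $\varphi$. ∎

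A set $A$ and the set $W\cap\bigcap\{E(c)\mid c\in C,\ A\subseteq E(c)\}$ are included in the same sets $E(c)$. So (C3) need only be checked for $2^{|C|}$ sets. Guessing and checking a certificate gives the NExpTime upper bound. The next proposition completes the proof of Theorem 2.

**Proposition 9.** *Satisfiability of existential formulae in $\Omega$-models is NExpTime-hard.*

*Proof.* We reduce the $1$-exponential tiling problem. Use a variable $g$, required to be nonempty and to satisfy $g\subseteq\mathit{Pow}(g)$. Use further variables $x_1,\dots,x_{2n}$, $y$, and $t_d$ for each tile $d$, all required to be included in $g$. Write $\bar\sigma$ for $g\setminus\sigma$.

Membership in the $x_i$ gives each member of $g$ a position in $[2^n]^2$. Let $\mathrm{cell}(a,b)$ be the Boolean term for position $(a,b)$. Put
$$\Box_H\sigma=\mathit{Pow}(\bar y\cup\sigma),\qquad\Box_V\sigma=\mathit{Pow}(y\cup\sigma).$$
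For an element of $g$, these terms say that its members in $y$, respectively outside $y$, lie in $\sigma$. We require the following.

- The sets $g\cap\mathit{Pow}(y)$ and $g\cap\mathit{Pow}(\bar y)$ have no members. So every element of $g$ has members of both kinds.
- The members of an element at $(a,b)$ are at $(a+1,b)$ if they are in $y$, and at $(a,b+1)$ otherwise. If $\beta_i$ is the Boolean term giving digit $i$ of the next horizontal position, the first part is expressed by $\beta_i\subseteq\Box_Hx_i$ and $\bar\beta_i\subseteq\Box_H\bar x_i$. The vertical part is analogous.
- $t_d\subseteq\Box_H\bar t_{d'}$ for $(d,d')\notin H$, and $t_d\subseteq\Box_V\bar t_{d'}$ for $(d,d')\notin V$. Also $\mathrm{cell}(i,0)\subseteq t_{w_i}$ for $i<|w|$.
- $\bigcap_i\big(\mathit{Pow}(x_i)\cup\mathit{Pow}(\bar x_i)\big)\subseteq\bigcup_d\mathit{Pow}(t_d)$.

In a model, the first two items make every cell nonempty. Each cell is an element of the model and belongs to the left side of the last inclusion. So it is included in some $t_d$. Choose such a tile $d$ for each cell, with $w_i$ at $(i,0)$. By the first three items, this is a tiling.

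Conversely, given a tiling, take the graph on $[2^n]^2\times\{0,1\}$ in which $(a,b,j)$ has the members $(a+1,b,1)$ and $(a,b+1,0)$. Embed it by Lemma 1. Let $g$ contain all its nodes, and let $y$ contain those with $j=1$. Read the $x_i$ and $t_d$ from the positions and the tiling. The first three items clearly hold. A set on the left side of the last inclusion lies within a single cell, and hence within some $t_d$. ∎

## 7 Discussion

The increases in complexity in Theorem 1 are caused by inclusion. If only $\in$ and $\ni$ occur, Lemma 1 shows that membership is an unconstrained role. The translation of [7] is then complete for our semantics over any base logic with nominals and inverse roles, with or without finite models. In particular, power-set and unary union alone leave $\mathcal{SHOIQ}$ in NExpTime.

We excluded the set relations from number restrictions. Some such restriction is necessary.

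**Proposition 10.** *Adding the concepts $(=1\,{\ni}.C)$ and $(=1\,{\in}.C)$ to $\mathcal{ALC}^\Omega_\subseteq$ makes consistency undecidable.*

*Proof.* We encode tilings of $\mathbb N\times\mathbb N$. Take pairwise disjoint names $X_0,X_1,Y_0,Y_1$, and pairwise disjoint tile names $T_d$. Let $\mathit{Set}(A_1,\dots,A_m)$ describe the sets with exactly one member in each $A_l$ and no other members. Put $C_{i,j}=\mathit{Set}(X_i,Y_j)$ and $H_d=\bigsqcup_{(d,d')\in H}T_{d'}$. For $i,j\in\{0,1\}$ and each $d$, add
$$S_i\sqsubseteq\mathit{Set}(X_0,X_1),\qquad X_i\sqsubseteq(=1\,{\in}.S_i),\qquad T_d\sqcap C_{i,j}\sqsubseteq\forall{\subseteq}.(C_{i,j}\to T_d),$$
$$T_d\sqcap C_{i,j}\sqsubseteq\exists{\subseteq}.\big(\mathit{Set}(X_0,X_1,Y_j)\sqcap\exists{\supseteq}.S_i\sqcap\exists{\supseteq}.(C_{1-i,j}\sqcap H_d)\big).$$
Add the symmetric axioms for $Y_0,Y_1$ and $V$, with fresh names in place of the $S_i$. Assert that some individual is in $C_{0,0}\sqcap\bigsqcup_dT_d$.

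In a model, each $a$ in $X_i$ belongs to a unique instance of $S_i$. Let $f(a)$ be the other member of that instance, and define $g$ likewise on $Y_0\sqcup Y_1$. By the third axiom, elements with the same extension $\{a,b\}$ have the same tile. By the fourth, if $\{a,b\}$ has a tile, then $\{f(a),b\}$ occurs with a horizontally compatible tile. The same holds vertically. Starting from the asserted pair $\{a,b\}$, the pairs $\{f^m(a),g^l(b)\}$ therefore give a tiling.

Conversely, take two copies of $\mathbb N$ as memberless elements, split by parity, together with all finite sets of them. Let $S_i$ consist of the pairs $\{m,m+1\}$ in the first copy with $m\equiv i\pmod 2$, and treat the second copy likewise. Interpreting the $T_d$ by a tiling gives a model. ∎

## 8 Related work

The closest work is [7]. We take from it the semantics, the individuals $e_C$, and the reading of $\mathtt{Pow}$ as a universal restriction. That reading goes back to the translation of modal logic into $\Omega$ by D'Agostino, Montanari and Policriti [5], which also underlies the terms $\Box_H$ and $\Box_V$ above.

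Motik [14] and De Giacomo, Lenzerini and Rosati [6] study metamodelling under HiLog-style semantics. Glimm, Rudolph and Völker [8] encode instantiation and subsumption for named classes in OWL 2. Kubincová, Kľuka and Homola [12] prove decidability of $\mathcal{SROIQ}$ with an instantiation role. To our recollection, a subsumption role with set-theoretic semantics was also proposed in that line of work, in Kubincová's master's thesis, so we do not claim that idea. We know of no earlier decision procedure or complexity bound for these DLs with exact membership and inclusion between arbitrary anonymous classes. The results of Martinez, Rohrer and Severi [13] and of Zalewski and Hitzler [18] concern extensional metamodelling, which is a different semantics.

Our constructions adapt several established methods. Copying points to turn abstract relations into set-theoretic ones is familiar from modal logics of information systems, such as those of Vakarelov [17]. The set $P$ plays the part of the "kings" of two-variable logic [9]. Lemma 5 follows the ideas of pairwise blocking and of generating new nominals in the $\mathcal{SHOIQ}$ tableau [11].

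In Section 6, the analysis by Venn regions is customary in computable set theory. Cantone, Ferro and Schwartz [4] decided the corresponding fragment for extensional well-founded sets. The tower of graphs in Proposition 8 resembles the inverse-limit construction of non-well-founded universes described by Abramsky [1].

## 9 Conclusions

The finite model property and the ExpTime bound of $\mathcal{ALC}^\Omega$ survive the addition of unary union and of restrictions over subsets and supersets. Across the standard base logics, the extended language has exactly three complexities: ExpTime, NExpTime and N3ExpTime. The whole existential fragment of $\Omega$ is decidable and NExpTime-complete.

For $\mathcal{SROIQ}^\Omega_\subseteq$ we have proved decidability and N3ExpTime-hardness, but not the exact complexity. Our upper bounds use the absence of extensionality and foundation, and we make no claim about semantics that impose either axiom.
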